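# Beyond Convexity: Online Metric Labeling, Partitioning and Ranking with Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A system with many interacting criteria must be re-tuned as its feedback changes, and every adjustment has a cost. Recent work on this problem bounds the adversarial regret against the best fixed state, for convex losses. We compete with the best *sequence* of states, without convexity. Each of $k$ criteria takes a value in an arbitrary $q$-point metric space, receives an arbitrary nonnegative loss, and is coupled to its neighbors by distances along a graph that may change in every round. For this online metric labeling problem we obtain competitive ratio $O(\log q\,\log^6(kq))$, independent of the horizon and of the graph. The result follows from a general method, *Lifted Mirror Descent*, for rounding metric relaxations online. The method also gives ratio $O(\log^6 k)$ for dynamic balanced graph partitioning with any fixed capacity augmentation above $2$, and $O(\log^7 k)$ for dynamic minimum linear arrangement. In contrast, unrestricted pairwise couplings force ratio $\Omega(k)$ on graphs of bounded degree.

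## 1 Introduction

Deployed learning systems expose many controls, such as thresholds, placements and rankings. These controls interact and are costly to change. Awasthi, Cortes, Mansour and Mohri (2020) modeled this situation with binary states and obtained competitive guarantees against adversarial feedback. Cortes, Mansour and Mohri (2026) passed to continuous states, a dependency graph and $\ell_1$ movement costs. Their adversarial guarantee needs convex losses and compares only with a fixed state. Yet the threshold losses in their fairness experiment are not convex, and under drift no fixed state need be good.

We ask whether graph structure allows a learner to compete with the best changing state, at a price that barely grows with the number $k$ of criteria. Generic methods do not. Treating the $q^k$ states as one metrical task system gives ratio $O(k^2\log^2 q)$.

We show that the answer is yes when criteria interact through distances. Offline, such problems are approximated by solving a linear program for a metric on the criteria and then rounding it. Online, a Lipschitz rounding is not enough, because the fractional metric may oscillate much more than the comparator moves. We therefore let it oscillate and control only the rounding. We add a bounded auxiliary variable to the relaxation and deploy the gradient of a regularizer with respect to that variable. The optimality conditions of mirror descent then pay for the movement of this gradient. The main work is to build a regularizer that is jointly convex and whose gradient is a good rounding.

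**Contributions.** First, we give a general online rounding method for metric relaxations (Theorems 2 and 5). Second, we obtain a polylogarithmic ratio for online metric labeling (Theorem 7), which covers non-convex losses on $[0,1]^k$ (Corollary 8). Third, we obtain polylogarithmic ratios for grouping under conflicts and capacities (Theorem 9) and for ranking (Theorem 10). Finally, we show that sparsity of the graph alone is not enough (Theorem 11).

Section 2 reviews earlier work and Section 3 states the model. Section 4 gives the algorithm, and Section 5 applies it. Appendix A constructs the regularizer.

## 2 Related Work

**Online optimization with movement costs.** Metrical task systems on $n$ points have randomized ratio $O(\log^2 n)$ (Bubeck et al., 2019; Coester and Lee, 2019), which is tight for some metrics (Bubeck, Coester and Rabani, 2023). We take the use of mirror descent with a Bregman potential from this line of work. Convex functions in dimension $k$ can be chased with ratio $k+1$ (Sellke, 2020), and linear growth is necessary in every norm (Christianson, 2026). Bhattacharya et al. (2023) obtain logarithmic ratios for packing and covering constraints with slack. Their setting does not include triangle inequalities, which have coefficients of both signs. The networked results of Lin et al. (2022) and Bhuyan et al. (2024) assume strong convexity.

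**Metric relaxations.** Metric labeling is due to Kleinberg and Tardos (2002). Their rounding, combined with the tree embedding of Fakcharoenphol, Rao and Talwar (2004), gives an offline $O(\log q)$ approximation. We use both tools. We also use spreading constraints (Even et al., 2000) and the relaxation of correlation clustering (Charikar et al., 2005). Our kernel is a softened Sinkhorn scaling in the style of Chizat et al. (2018). It plays the role of the partitions of unity of Lee and Naor (2005).

**Dynamic partitioning and arrangement.** Avin et al. (2020) introduced dynamic balanced partitioning. For capacity $B$ and augmentation above $2$, they gave a deterministic ratio $O(B\log B)$, along with a deterministic lower bound $\Omega(B)$. Polylogarithmic randomized ratios are known when the requests lie on a ring (Räcke et al., 2023; Basiak et al., 2026). Olver et al. (2018) introduced dynamic minimum linear arrangement, with an offline $O(\log^2 k)$ approximation and an online $\Omega(\log k)$ lower bound. We know of no earlier polylogarithmic ratio on general request sequences for these two problems or for general metric labeling.

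## 3 Problem Setup

**Notation.** We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. For a finite set $V$, $\mathrm{Met}(V)$ is the cone of semimetrics on $V$. The *vertex norm* of a matrix is
$$\|M\|_V=\min\Big\{\sum_i u_i:\ u\ge0,\ |M_{ij}|\le u_i+u_j\ \text{for all } i,j\Big\}.$$
If each point $i$ moves by $u_i$, the distance matrix changes by at most $\sum_i u_i$ in this norm. If $W\ge0$ has row and column sums at most $C$, then
$$\sum_{i,j}W_{ij}|M_{ij}|\le 2C\|M\|_V. \tag{1}$$

### 3.1 Graph-structured losses

There are $k\ge2$ criteria. A state is a vector $s\in A^k$, where $(A,\rho)$ is a metric space. All losses and weights below are nonnegative and may change arbitrarily with $t$.

**Labeling.** Here $|A|=q\ge2$, the functions $f_{t,i}$ are arbitrary, and
$$\ell_t(s)=\sum_i f_{t,i}(s_i)+\sum_{i<j}w_{t,ij}\,\rho(s_i,s_j). \tag{2}$$

**Grouping.** Here $A=[k]$ names the groups, $\rho$ is the discrete metric, and each group holds at most $B$ criteria. Edges either attract or express a conflict:
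$$\ell_t(s)=\sum_{i<j}\big(w^+_{t,ij}\mathbf 1[s_i\ne s_j]+w^-_{t,ij}\mathbf 1[s_i=s_j]\big).$$

**Ranking.** Here $s$ is a permutation of $[k]$, $\rho(a,b)=|a-b|$, and $\ell_t(s)=\sum_{i<j}w_{t,ij}|s_i-s_j|$.

### 3.2 Objective: competitive ratio

An oblivious adversary fixes the losses. The learner starts at $s_0$, and in round $t$ it sees $\ell_t$ and chooses $s_t$. For $\lambda>0$, let
$$\mathrm{Loss}(s)=\sum_t\ell_t(s_t),\qquad \mathrm{Move}(s)=\lambda\sum_t\sum_i\rho(s_{t,i},s_{t-1,i}).$$
An algorithm is *$(K_1,K_2)$-competitive* if, for every sequence $s^*$ starting at $s_0$,
$$\mathbb E[\mathrm{Loss}(s)+\mathrm{Move}(s)]\le K_1\mathrm{Loss}(s^*)+K_2\mathrm{Move}(s^*)+b.$$
The constant $b$ may not depend on the losses or on the horizon $T$. The competitive ratio is then at most $\max(K_1,K_2)$.

### 3.3 Metric relaxations

A *metric relaxation* consists of:

- a compact convex set $\mathcal P$ with an initial point $p_0$;
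- affine losses $L_t$ on $\mathcal P$;
- finitely many affine maps $d^c:\mathcal P\to\mathrm{Met}(V)$, with weights $\lambda_c>0$.

Throughout, $N=|V|\ge2$, $\gamma\ge\ln(10N)$ is a parameter, and
$$\bar\gamma=1+1/\gamma,\qquad \theta=e^{-2\gamma},\qquad \delta=e^{-5\gamma}.$$

## 4 Algorithm: Lifted Mirror Descent

### 4.1 Algorithm Description

We first attach to each metric a soft assignment of points to nearby centers.

**Lemma 1 (Balanced Kernel).** *For every symmetric $d$ there is a unique $\beta\in\mathbb R^V$, smooth in $d$, such that*
$$P(i,a)=\exp(\bar\gamma\beta_i+\beta_a-d_{ia})$$
*has row sums one. If $d\in\mathrm{Met}(V)$, then:*

1. *$P(i,a)\le e^{-d_{ia}}$.*
2. *$\bar\gamma|\beta_i-\beta_j|\le d_{ij}$. Hence $P(i,a)\le e^{2d_{ij}}P(j,a)$ and $\|P(i,\cdot)-P(j,\cdot)\|_1\le4d_{ij}$.*
3. *$\nu_i=e^{-\beta_i/\gamma}$ lies in $[1,e]$, and $\nu_iP(i,a)$ is symmetric. Hence the column sums of $P$ are at most $e$.*

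*Proof.* The row condition reads $\beta_i=-\bar\gamma^{-1}\ln\sum_a e^{\beta_a-d_{ia}}$. The right side is a contraction in the sup norm, which gives existence and uniqueness. Smoothness follows from the implicit function theorem, since $\bar\gamma\,\mathrm{Id}+P$ is invertible.

From $P(i,i)\le1$ we get $\beta\le0$, which gives part 1. The row condition then gives $\beta_i\ge-\ln N$, and part 3 follows. Part 2 follows from the row condition and the triangle inequality. ∎

The next theorem is our main technical result. It is proved in Appendix A.

**Theorem 2 (Jointly Convex Regularizer).** *For $\epsilon\in(0,\frac12]$ there is an explicit smooth convex function $\Psi(v,d)$ on $[-1,1]^{V\times V}\times\mathrm{Met}(V)$ with the following properties at every point.*

*(i) $\partial\Psi/\partial v_{ia}=P(i,a)\,h(i,a)$, where*
$$|h(i,a)-1|\le\epsilon,\qquad |h(i,a)-h(j,a)|\le\epsilon(d_{ij}+\delta).$$

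*(ii) $|\langle\nabla_d\Psi,\dot d\rangle|\le K\|\dot d\|_V$ for every symmetric $\dot d$ with zero diagonal, where $K\lesssim\gamma^5/\epsilon$.*

Let $z=((v^c)_c,p)$ range over the product of $\mathcal P$ with one cube $[-1,1]^{V\times V}$ for each $c$. Define
$$R(z)=\sum_c\lambda_c\Psi(v^c,d^c(p)),\qquad D(z,z')=R(z)-R(z')-\langle\nabla R(z'),z-z'\rangle.$$

> **Algorithm 1: Lifted Mirror Descent**
>
> 1. Initialize $z_0=(0,p_0)$.
> 2. On receiving $L_t$, choose $z_t=(v_t,p_t)\in\arg\min_z\ L_t(p)+D(z,z_{t-1})$.
> 3. At every time $t\ge0$, output $x_t^c=\nabla_v\Psi(v_t^c,d^c(p_t))$ for each $c$.

The variable $v$ acts as a buffer. An entry of $x^c$ changes only when the corresponding entry of $v^c$ is at the boundary of $[-1,1]$.

### 4.2 Theoretical Analysis

#### 4.2.1 Key Lemmas

To remove the additive error $\delta$, we use the proximal map of convex clustering (Hocking et al., 2011). For $x\in\mathbb R^n$, let
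$$\mathrm{Fuse}(x)=\arg\min_w\ \tfrac12\|w-x\|_2^2+\tfrac\delta2\sum_{i<j}|w_i-w_j|.$$

**Lemma 3 (Fusing Close Values).** *The map $\mathrm{Fuse}$ is nonexpansive in $\ell_1$. If $w=\mathrm{Fuse}(x)$, then $\|w-x\|_\infty\le n\delta$ and $|w_i-w_j|\le(|x_i-x_j|-\delta)_+$.*

*Proof.* Optimality gives $x_i-w_i=\frac\delta2\sum_l\chi_{il}$, where $\chi$ is antisymmetric and $\chi_{il}$ is a subgradient of $|\cdot|$ at $w_i-w_l$. This proves the sup bound.

If $w_i>w_j$, then $\chi_{il}-\chi_{jl}$ is nonnegative for all $l$ and equals one for $l\in\{i,j\}$. Thus $x_i-x_j\ge w_i-w_j+\delta$.

For a second input $x'$, let $e_i=\mathrm{sign}(w_i-w_i')$. Then
$$\langle e,x-x'\rangle-\|w-w'\|_1=\tfrac\delta2\sum_{i<l}(e_i-e_l)(\chi_{il}-\chi'_{il}).$$
Each term is nonnegative, because $e_i>e_l$ implies $w_i-w_l>w'_i-w'_l$. ∎

We also use the rounding of Kleinberg and Tardos. Draw i.i.d. pairs $(a_n,u_n)$, with $a_n$ a uniform index and $u_n$ uniform in $[0,2]$. For a nonzero vector $y$ with entries in $[0,2]$, let $\mathrm{Pick}(y)$ be the first $a_n$ with $u_n<y_{a_n}$.

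**Lemma 4 (Correlated Sampling).** *We have $\Pr[\mathrm{Pick}(y)=a]=y_a/\|y\|_1$ and $\Pr[\mathrm{Pick}(y)\ne\mathrm{Pick}(y')]\le\|y-y'\|_1/\|y\|_1$.*

*Proof.* The first claim is rejection sampling. The picks can differ only if the first pair accepted by either vector is rejected by the other. This has probability $\|y-y'\|_1/\sum_a\max(y_a,y'_a)$. ∎

#### 4.2.2 Main Guarantee

**Theorem 5 (Guarantee of Lifted Mirror Descent).** *For every sequence $p_t^*\in\mathcal P$ with $p_0^*=p_0$,*
$$\sum_t\Big(L_t(p_t)+\sum_c\lambda_c\|x_t^c-x_{t-1}^c\|_1\Big)\le\sum_t\Big(L_t(p_t^*)+2K\sum_c\lambda_c\|d^c(p_t^*)-d^c(p_{t-1}^*)\|_V\Big).$$

*Proof.* Let $z_t^*=(0,p_t^*)$. Test the optimality condition of $z_t$ at the point with $p=p_t^*$ and $v^c=-\mathrm{sign}(x_t^c-x_{t-1}^c)$. Since $\nabla_{v^c}R(z_t)=\lambda_cx_t^c$, we get
$$L_t(p_t)-L_t(p_t^*)+\sum_c\lambda_c\|x_t^c-x_{t-1}^c\|_1\le\langle\nabla R(z_t)-\nabla R(z_{t-1}),\,z_t^*-z_t\rangle.$$
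The right side equals $D(z_t^*,z_{t-1})-D(z_t^*,z_t)-D(z_t,z_{t-1})$, and $D\ge0$ by convexity. Moreover,
$$D(z_t^*,z_{t-1})-D(z_{t-1}^*,z_{t-1})=R(z_t^*)-R(z_{t-1}^*)-\langle\nabla R(z_{t-1}),z_t^*-z_{t-1}^*\rangle.$$
By Theorem 2(ii), this is at most $2K\sum_c\lambda_c\|d^c(p_t^*)-d^c(p_{t-1}^*)\|_V$. Sum over $t$ and use $D(z_0^*,z_0)=0$. ∎

**Corollary 6 (Stable Low-Diameter Decomposition).** *Take $\epsilon=\frac12$, fix $c$, and write $d_t=d^c(p_t)$. There are random maps $\mathrm{ctr}_t:V\to V$, computed online, such that:*

1. *$d_t(i,\mathrm{ctr}_t(i))\le3\gamma$;*
2. *$\Pr[\mathrm{ctr}_t(i)\ne\mathrm{ctr}_t(j)]\le28\,d_t(i,j)$;*
3. *$\sum_i\Pr[\mathrm{ctr}_t(i)\ne\mathrm{ctr}_{t-1}(i)]\le4\|x_t^c-x_{t-1}^c\|_1$.*

*Proof.* Write $x=x_t^c$ and $d=d_t$. For each column $a$, set $y_{\cdot a}=(\mathrm{Fuse}(x_{\cdot a})-\theta)_+$. Each row of $y$ has sum at least $\frac12-N(N\delta+\theta)\ge\frac14$. Let $\mathrm{ctr}_t(i)=\mathrm{Pick}(y_{i\cdot})$, with the same randomness for all $i$ and $t$.

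If $y_{ia}>0$, then $\frac32e^{-d_{ia}}+N\delta>\theta$, which gives part 1. By Theorem 2(i),
$$|x_{ia}-x_{ja}|\le\tfrac32|P(i,a)-P(j,a)|+\tfrac12P(j,a)d_{ij}+\delta.$$
Lemma 3 removes the last term, so $\|y_{i\cdot}-y_{j\cdot}\|_1\le7d_{ij}$. The map $x\mapsto y$ is nonexpansive in $\ell_1$. Lemma 4 now gives parts 2 and 3. ∎

## 5 Exploiting Graph Structure

We now apply Theorem 5 to the three problems of Section 3.1.

| Problem | Loss factor $K_1$ | Movement factor $K_2$ |
|---|---|---|
| Labeling | $O(\log q)$ | $O(\log q\,\log^6(kq))$ |
| Grouping, with groups of size $(1+\alpha)B$ | $O(\alpha^{-1}\log k)$ | $O(\alpha^{-1}\log^6k)$ |
| Ranking | $O(\log^2k)$ | $O(\log^7k)$ |

### 5.1 Labeling with Arbitrary Local Losses

**Theorem 7 (Online Metric Labeling).** *For every $q$-point metric, there is an $\big(O(\log q),\,O(\log q\,\log^6(kq))\big)$-competitive algorithm for the losses (2), with $b=0$.*

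*Proof.* **1. Reduction to a tree.** Consider a rooted tree with leaf set $A$, in which every internal node has at least two children. Internal nodes carry positive numbers that at least halve from parent to child. Let $\rho'(a,a')$ be the number at the lowest common ancestor of distinct leaves $a,a'$. Fakcharoenphol, Rao and Talwar (2004) give a random such tree with $\rho\le\rho'$ and $\mathbb E\rho'\lesssim(\log q)\rho$. We sample it once.

Identify a node $c$ with its set of leaves, and let $\Lambda_c$ be the number at its parent. Sums over $c$ omit the root. A geometric series gives
$$\sum_c\Lambda_c\big|\mathbf 1[a\in c]-\mathbf 1[a'\in c]\big|\le4\rho'(a,a'). \tag{3}$$

**2. The relaxation.** Let $V=[k]\cup V_0\cup V_1$, where $V_0$ and $V_1$ each contain $k$ anchor points. A point of $\mathcal P$ gives each criterion $i$ a distribution on $A$, with mass $m_{ic}$ on node $c$. It also specifies semimetrics $d^c\le1$ on $V$. We require that:

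- $d^c$ vanishes within $V_0$ and within $V_1$, and equals one between them;
- criterion $i$ is at $d^c$-distance $m_{ic}$ from $V_0$ and $1-m_{ic}$ from $V_1$.

Set
$$L_t(p)=\sum_{i,a}f_{t,i}(a)m_{ia}+\sum_{i<j}w_{t,ij}\sum_c\Lambda_cd^c_{ij}.$$
A state $s$ is represented by the cut metrics of $\{i:s_i\in c\}\cup V_1$, and $p_0$ represents $s_0$. Run Algorithm 1 with $\lambda_c=\lambda\Lambda_c$, $\gamma=\ln(30kq)$ and $\epsilon=1/(10\gamma)$. By (3), the right side of Theorem 5 is
$$\lesssim\mathrm{Loss}'(s^*)+\gamma^6\,\mathrm{Move}'(s^*), \tag{4}$$
where primes refer to $\rho'$.

**3. Stable estimates of the marginals.** Fix $c$ and $t$. For $i\in V$ and $n\in\{0,1\}$, let $X_i^n=\sum_{a\in V_n}x^c_{ia}$. Since $d^c\le1$, Lemma 1 gives $P\ge e^{-2}/N$, so $X_i^n\ge e^{-2}/6$. Also, $\beta$ is constant on each $V_n$. Therefore
$$\phi_i:=\tfrac12\ln(X_i^1/X_i^0)=\text{const}+m_{ic}+\tfrac12\ln(\bar h_i^1/\bar h_i^0).$$
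Here $\bar h_i^n$ is the average of $h(i,\cdot)$ over $V_n$, and $m_{ic}=n$ for $i\in V_n$. Between $i$ and $j$, the last term varies by at most $2\epsilon(d^c_{ij}+\delta)$.

For $i\in[k]$, put $\hat m_{ic}=\phi_i-\frac1k\sum_{j\in V_0}\phi_j$. Then
$$|\hat m_{ic}-m_{ic}|\le2\epsilon(m_{ic}+\delta),\qquad|\hat m_{ic}-\hat m_{jc}|\le2d_{ij}^c+\delta.$$
The map $x^c\mapsto\hat m_{\cdot c}$ is $O(1)$-Lipschitz in $\ell_1$, because the $X_i^n$ are bounded below and $|V_0|=k$.

Define $y_{ic}=\mathrm{Fuse}(\hat m_{\cdot c})_i+\theta|c|$ and $\bar m_{ic}=m_{ic}+\theta|c|$. Since $(k+1)\delta\le\epsilon\theta$, Lemma 3 gives
$$|y_{ic}-\bar m_{ic}|\le2\epsilon\bar m_{ic},\qquad|y_{ic}-y_{jc}|\le2d^c_{ij},\qquad\sum_i|y_{t,ic}-y_{t-1,ic}|\lesssim\|x^c_t-x^c_{t-1}\|_1. \tag{5}$$

**4. Walks down the tree.** Node weights $u$ define a walk from the root. At each internal node, it applies $\mathrm{Pick}$ to the weights of the children. Different nodes use independent randomness, shared by all walks.

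Call $u$ *$C$-proper* if each internal node is reached with probability at most $C$ times the total weight of its children. Two walks split at a node only if the first reaches it and the two picks there differ. These events are independent. By Lemma 4, the end leaves $a,a'$ of $C$-proper weights $u,u'$ satisfy
$$\mathbb E\rho'(a,a')\le C\sum_c\Lambda_c|u_c-u'_c|. \tag{6}$$

Let $\pi_{ic}$ be the probability that the walk with weights $y_{i\cdot}$ reaches $c$. We claim that $\pi_{ic}\le5\bar m_{ic}$.

Let $\Gamma=\frac{1+2\epsilon}{1-2\epsilon}\le e^{5\epsilon}$. By (5), a step that has probability $\xi$ under $\bar m_{i\cdot}$ has probability under $y_{i\cdot}$ at most
$$\frac{\Gamma\xi}{\Gamma\xi+1-\xi}\le\xi\,\Gamma^{1-\xi}\le\xi\,\Gamma^{\ln(1/\xi)}.$$
Along the path to $c$, the values $\xi$ multiply to $\bar m_{ic}/(1+\theta q)\ge e^{-3\gamma}$. Since $\Gamma^{3\gamma}<5$, the claim follows. Hence $y_{i\cdot}$ is $6$-proper. By (3) and (6), the map $y_{i\cdot}\mapsto\pi_{i\cdot}$ is $24$-Lipschitz in the norm $\sum_c\Lambda_c|\cdot|$.

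**5. The deployed state.** Let $u_{ic}=(\pi_{ic}-5\theta|c|)_+$. The root has weight at least $\frac12$, and the children of any node weigh at least as much in total as the node. By induction, the walk with weights $u_{i\cdot}$ reaches $c$ with probability at most $2u_{ic}$. So $u_{i\cdot}$ is $2$-proper. Let $s_{t,i}$ be its end leaf. Then
$$\Pr[s_{t,i}=a]\le2u_{ia}\le10\,m_{ia}.$$
In particular, the state produced at time zero is $s_0$. By (5), (6) and Step 4,
$$\mathbb E\rho'(s_{t,i},s_{t,j})\lesssim\sum_c\Lambda_cd_{ij}^c,\qquad\sum_i\mathbb E\rho'(s_{t,i},s_{t-1,i})\lesssim\sum_c\Lambda_c\|x_t^c-x_{t-1}^c\|_1.$$
The expected cost is thus at most a constant times the left side of Theorem 5. Apply (4) and average over the tree. ∎

The result extends to continuous states and to a learner that acts before seeing the loss, as in Cortes, Mansour and Mohri (2026).

**Corollary 8 (Non-Convex Continuous States).** *Let $A=[0,1]$ and $s_0=0$. Suppose the losses (2) are $G$-Lipschitz in $\ell_1$, and $\ell_t$ is revealed only after $s_t$ is played. For a known horizon $T$, there is an algorithm whose expected cost, for every $s^*$, is*
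$$\lesssim\log(kT)\,\big(\mathrm{Loss}(s^*)+G\big)+\log^7(kT)\,(1+G/\lambda)\,\mathrm{Move}(s^*).$$

*Proof.* Apply Theorem 7 on the grid of spacing $1/n$, where $n=kT$, with movement price $\lambda+G$. Play each state one round late. The extra price $G$ covers the resulting increase in loss.

Round the comparator to $\lfloor ns^*_{t,i}+U\rfloor/n$, with a single uniform $U\in[0,1)$. This preserves its expected movement and adds at most $G$ to its total loss. ∎

### 5.2 Grouping under Conflicts and Capacities

In *dynamic balanced partitioning*, there are $k/B$ servers of capacity $B$, and the losses are those of grouping with $w^-=0$.

**Theorem 9 (Grouping and Balanced Partitioning).** *Let $\alpha\in(0,\frac12]$, and let the comparator respect capacity $B$.*

*(a) Grouping has an $\big(O(\alpha^{-1}\log k),O(\alpha^{-1}\log^6k)\big)$-competitive algorithm whose groups have size at most $(1+\alpha)B$.*

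*(b) Dynamic balanced partitioning has an $O(\alpha^{-2}\log^6k)$-competitive algorithm whose server loads are at most $(2+2\alpha)B$.*

*Proof.* (a) Let $\mathcal P$ consist of the semimetrics $d\le1$ on $[k]$ with $\sum_j(1-d_{ij})\le B$ for all $i$. A state is represented by $d_{ij}=\mathbf 1[s_i\ne s_j]$. Set
$$L_t(d)=\sum_{i<j}\big(w^+_{t,ij}d_{ij}+w^-_{t,ij}(1-d_{ij})\big).$$
Take $\gamma=\ln(10k)$ and the single metric $d^1=(6\gamma/\alpha)d$, with weight $\lambda_1=\lambda\alpha/\gamma$. Play $s_{t,i}=\mathrm{ctr}_t(i)$ from Corollary 6.

Every criterion is within $d$-distance $\alpha/2$ of its center. So each group has size at most $B/(1-\alpha/2)\le(1+\alpha)B$, and $\mathbf 1[s_i=s_j]\le2(1-d_{ij})$. By parts 2 and 3 of Corollary 6, the expected cost is $O(\gamma/\alpha)$ times the left side of Theorem 5, plus at most $\lambda k$ for the first move. The right side of Theorem 5 is $\lesssim\mathrm{Loss}(s^*)+\gamma^5\mathrm{Move}(s^*)$.

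(b) We pack the groups of part (a) by a standard rebalancing argument (compare Räcke et al., 2023). Assign each group name to a server. Whenever a load exceeds $(2+2\alpha)B$, move groups off that server until its load is at most $(2+\alpha)B$. Send each group to a server of load at most $B$, which exists by averaging.

Consider the potential $\sum(\text{load}-(2+\alpha)B)_+$. A criterion that changes group raises it by at most one, and a receiving server contributes nothing to it. An episode that starts with excess $X>\alpha B$ lowers the potential by $X$. It moves at most $X+(1+\alpha)B\lesssim X/\alpha$ criteria. Hence movement grows by a factor $O(1/\alpha)$, up to an initial constant. The loss does not grow, since groups are never split. ∎

### 5.3 Ranking

The $\ell_1$ distance between permutations is within a factor two of the number of adjacent swaps between them. Ranking is therefore the dynamic minimum linear arrangement problem.

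**Theorem 10 (Dynamic Linear Arrangement).** *Ranking has an $\big(O(\log^2k),O(\log^7k)\big)$-competitive algorithm.*

*Proof.* Let $\mathcal P$ consist of the semimetrics $d\le k$ on $[k]$ with
$$\sum_{j\in S}d_{ij}\ge(|S|^2-1)/4\qquad\text{for all } i \text{ and } S\subseteq[k].$$
It contains $d_{ij}=|s_i-s_j|$ for every permutation $s$. For $d\in\mathcal P$, a ball of radius $r$ has at most $4r+1$ points, and distinct points are at distance at least $\frac34$.

Set $L_t(d)=\sum_{i<j} w_{t,ij}d_{ij}$, $\gamma=\ln(10k)$ and $H=\lceil\log_2k\rceil$. For $0\le n\le H$, use the metric $d^n=2^{-n}d$ with weight $\lambda_n=\lambda2^n/\gamma$. Apply Corollary 6 to each metric, and sort the criteria lexicographically by the keys
$$(\mathrm{ctr}_t^H(i),\dots,\mathrm{ctr}_t^0(i),i).$$

**Loss.** Criteria that agree on all levels above $n$ form a contiguous block of size $O(\gamma2^n)$. Those that agree on every level form a block of size $O(\gamma)$. Thus, for $i\ne j$,
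$$\mathbb E|s_{t,i}-s_{t,j}|\lesssim\gamma+\sum_{n=0}^H\gamma2^n\cdot2^{-n}d_{ij}\lesssim\gamma^2d_{ij}.$$

**Movement.** Update the keys one at a time. An intermediate block lies in the union of an old block and a new block. So if the highest changed level of a key is $n$, its update changes the permutation by $O(\gamma2^n)$ in $\ell_1$. The expected movement cost in round $t$ is therefore $\lesssim\gamma^2\sum_n\lambda_n\|x_t^n-x_{t-1}^n\|_1$.

Apart from the first move, the cost is $O(\gamma^2)$ times the left side of Theorem 5. Since $\sum_n\lambda_n2^{-n}\lesssim\lambda$, the right side is $\lesssim\mathrm{Loss}(s^*)+\gamma^5\mathrm{Move}(s^*)$. ∎

### 5.4 Lower Bounds

With a single active criterion, labeling is a metrical task system. Some label metrics therefore force ratio $\Omega(\log^2q)$ (Bubeck, Coester and Rabani, 2023). Some restriction on the couplings is also necessary.

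**Theorem 11 (Unrestricted Couplings).** *Suppose that arbitrary nonnegative functions of $(s_i,s_j)$ are allowed in (2). For infinitely many $k$, every algorithm has ratio $\Omega(k)$, even with $q=32$, the discrete metric and a fixed graph of maximum degree six.*

*Proof.* Gallager (1963) showed that, for some $\delta_0>0$ and infinitely many $n$, there is a binary linear code of length $n$ and distance at least $\delta_0n$, defined by $n/2$ parity checks of size six, with each bit in three checks.

Use one criterion for each bit and one for each check, so $k=3n/2$. The labels of a check are its $32$ satisfying assignments. In every round, charge $\lambda k$ for a bit label outside $\{0,1\}$ and for each disagreement between a check and a bit.

Fix $n/2$ coordinates on which codewords take all possible values. In round $j$ of a block of $n/2$ rounds, also charge $\lambda k$ unless the $j$-th such coordinate equals a fresh uniform bit. The comparator serves a whole block with one move, of cost at most $\lambda k$.

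Before a round, the learner's word is at distance less than $\delta_0n/2$ from at most one codeword. With probability at least $\frac12$, no such codeword matches the new bit. The learner then pays at least $\lambda\delta_0n/2$. Each block thus costs it $\Omega(\lambda k^2)$ in expectation. Repeating blocks absorbs the constant $b$. ∎

## 6 Limitations

We do not expect the exponents of the logarithms to be optimal. The guarantees need full information and an oblivious adversary, and Theorem 9 uses extra capacity. Each round solves a smooth convex program with polynomially many variables, over a polytope with efficient separation. We assume exact solutions and do not analyze numerical precision.

## 7 Conclusion

When criteria interact through distances, a learner can follow the best changing configuration within polylogarithmic factors, for arbitrary local losses and arbitrary graphs. One regularizer gives this result for labeling, grouping and ranking. The optimal exponents and the case of bandit feedback remain open.

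## Appendix A: Detailed Proofs

Dots denote derivatives at $t=0$ along a line $(v+t\dot v,d+t\dot d)$. The point $(v,d)$ lies in the domain of Theorem 2, and $\dot d$ is symmetric with zero diagonal. All functions below are smooth on a neighborhood of that domain.

### A.1 Derivatives of the Kernel

Fix a scale $r>0$, and let $P,\beta,\nu$ be given by Lemma 1 for the metric $d/r$. Define the score and its total variance by
$$\sigma(i,a)=\frac{\dot P(i,a)}{P(i,a)}=\bar\gamma\dot\beta_i+\dot\beta_a-\frac{\dot d_{ia}}r,\qquad I=\sum_{i,a}P(i,a)\sigma(i,a)^2.$$
Also let
$$\tau(i)=\sum_aP(i,a)|\sigma(i,a)|,\qquad\zeta(i,j)=\sum_aP(i,a)|\dot d_{ia}-\dot d_{ja}|.$$
By Jensen's inequality, $\sum_i\tau(i)^2\le I$.

**Lemma 12 (Kernel Estimates).**

*(a) The matrix $P(i,a)e^{d_{ia}/(\gamma r)}$ has row and column sums at most $e^2$. Hence those of $P(i,a)\,d_{ia}^2\,e^{d_{ia}/(2\gamma r)}$ are $\lesssim\gamma^2r^2$.*

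*(b) $\|\sigma\|_V\lesssim\gamma\|\dot d\|_V/r$ and $\|\dot\sigma\|_V\lesssim\gamma I$.*

*(c) $r|\sigma(i,a)-\sigma(j,a)|\le|\dot d_{ia}-\dot d_{ja}|+\zeta(i,j)+2d_{ij}e^{2d_{ij}/r}\tau(j)$.*

*(d) The function*
$$\Phi(d)=r\Big(\frac12\sum_{i,a}e^{\beta_i+\beta_a-d_{ia}/r}+\gamma\sum_ie^{-\beta_i/\gamma}\Big)$$
*satisfies $|\dot\Phi|\le e\|\dot d\|_V$ and $\ddot\Phi\ge rI/4$.*

*Proof.* (a) By Lemma 1, $P(i,a)e^{d_{ia}/(\gamma r)}\le P(i,a)^{1-1/\gamma}$. Hölder's inequality bounds each row or column sum by $eN^{1/\gamma}\le e^2$.

(b) Differentiating the row sums once and twice gives
$$\big((\bar\gamma\,\mathrm{Id}+P)\dot\beta\big)_i=\frac1r\sum_aP(i,a)\dot d_{ia},\qquad\big((\bar\gamma\,\mathrm{Id}+P)\ddot\beta\big)_i=-\sum_aP(i,a)\sigma(i,a)^2.$$
The kernel $P$ is nonexpansive in $L^1(\nu)$, because $\nu_iP(i,a)$ is symmetric. So $(\bar\gamma\,\mathrm{Id}+P)^{-1}$ has $\ell_1$ operator norm at most $e\gamma$. With (1), we get $\|\dot\beta\|_1\lesssim\gamma\|\dot d\|_V/r$ and $\|\ddot\beta\|_1\lesssim\gamma I$. Both claims follow, since $\dot\sigma(i,a)=\bar\gamma\ddot\beta_i+\ddot\beta_a$.

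(c) We have
$$\sigma(i,a)-\sigma(j,a)=\bar\gamma(\dot\beta_i-\dot\beta_j)-(\dot d_{ia}-\dot d_{ja})/r.$$
Average over $a\sim P(i,\cdot)$. Scores have mean zero in each row, so the left side averages to $\sum_a(P(j,a)-P(i,a))\sigma(j,a)$. Its absolute value is at most $(e^{2d_{ij}/r}-1)\tau(j)$. Hence
$$r\bar\gamma|\dot\beta_i-\dot\beta_j|\le\zeta(i,j)+2d_{ij}e^{2d_{ij}/r}\tau(j),$$
and the claim follows.

(d) The expression defining $\Phi$ is stationary in $\beta$. Therefore $\dot\Phi=-\frac12\sum\nu_iP(i,a)\dot d_{ia}$, and (1) gives the first bound. Stationarity also removes $\ddot\beta$ from the second derivative:
$$\frac{\ddot\Phi}r=\frac12\sum_{i,a}\nu_iP(i,a)\Big(\sigma(i,a)-\frac{\dot\beta_i}\gamma\Big)^2+\frac1\gamma\sum_i\nu_i\dot\beta_i^2\ \ge\ \frac I4.\qquad∎$$

### A.2 Proof of Theorem 2

The function $\sum P(i,a)v_{ia}$ has the right gradient but is not convex. We add curvature in $v$ at every scale, through local averages that keep the gradient Lipschitz. We then add functions of $d$ alone to absorb the mixed derivatives.

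**Step 1: The part that depends on $v$.** Let
$$J=\lceil8\gamma\rceil,\qquad\kappa=\frac\epsilon{8J},\qquad r_0=1,\qquad r_l=\frac{2^{-l}}{16\gamma}\quad(1\le l\le J).$$
Note that $r_J\le\delta$. For $0\le l<J$, let $P_l,\sigma_l,I_l,\tau_l,\zeta_l,\Phi_l$ be the objects of Section A.1 at scale $r_l$. Thus $P_0$ is the kernel in Theorem 2. Let $P_J=\mathrm{Id}$, with $\sigma_J,\tau_J,I_J$ equal to zero. Put $\mathcal I=\sum_{l=0}^{J-1}r_lI_l$.

Let $\mu$ be the measure on tuples $(i,a,b_0,\dots,b_J)$ with weights $P_0(i,a)\prod_lP_l(i,b_l)$. We write $\mu[\cdot]$ for its integral. Each value of $i$ has mass one, and $b_J=i$. For $1\le l\le J$, let
$$g_l=g_l(a,b_{l-1},b_l)\in[-1,1]$$
be the conditional mean of $v_{ia}$ given $(a,b_{l-1},b_l)$. Every such triple has positive mass. Define
$$\Psi_0(v,d)=\mu[v_{ia}]+\frac\kappa2\sum_{l=1}^Jr_lQ_l,\qquad Q_l=\mu[g_l^2]=\max_g\ \mu[2v_{ia}g-g^2], \tag{7}$$
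where $g$ ranges over functions of $(a,b_{l-1},b_l)$. Each term involves at most four indices.

Write $\Pi_l(i;b,b')=P_{l-1}(i,b)P_l(i,b')$. Then $\partial\Psi_0/\partial v_{ia}=P_0(i,a)h(i,a)$, where
$$h(i,a)=1+\kappa\sum_{l=1}^Jr_l\sum_{b,b'}\Pi_l(i;b,b')\,g_l(a,b,b').$$
Clearly $|h-1|\le\epsilon$. For $l<J$, Lemma 1 gives $\|\Pi_l(i)-\Pi_l(j)\|_1\le8d_{ij}/r_l$. Hence
$$|h(i,a)-h(j,a)|\le8\kappa Jd_{ij}+2\kappa r_J\le\epsilon(d_{ij}+r_J). \tag{8}$$
The terms added later do not depend on $v$, so property (i) holds.

**Step 2: The second derivative of $\Psi_0$.** Let $\xi_l$ be the conditional mean of $\dot v_{ia}$ given $(a,b_{l-1},b_l)$. The marginal of $\mu$ on $(i,a,b_{l-1},b_l)$ has score
$$S_l=\sigma_0(i,a)+\sigma_{l-1}(i,b_{l-1})+\sigma_l(i,b_l).$$
Insert $g=g_l+t\xi_l$ into the maximum in (7). This gives a smooth minorant of $Q_l$ that touches it at $t=0$. Therefore
$$\ddot Q_l\ge\mu\big[(S_l^2+\dot S_l)(2vg_l-g_l^2)\big]+4\mu\big[S_l\big(\dot vg_l+(v-g_l)\xi_l\big)\big]+2\mu[\xi_l^2].$$
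We have $|2vg_l-g_l^2|\le3$ and $|4S_l(v-g_l)\xi_l|\le\xi_l^2+16S_l^2$. By (1) and Lemma 12(b),
$$\ddot Q_l\ge\mu[\xi_l^2]+4\mu[\dot vS_lg_l]-C\gamma(I_0+I_{l-1}+I_l).$$
In the same way, the second derivative of $\mu[v_{ia}]$ is at least $2\mu[\dot v_{ia}\sigma_0(i,a)]-C\gamma I_0$. Adding these bounds gives
$$\ddot\Psi_0\ge2\mu[\dot v_{ia}\,\eta(i,a)]+\frac\kappa2\sum_{l=1}^Jr_l\,\mu[\xi_l^2]-C\gamma\mathcal I, \tag{9}$$
where
$$\eta=\sigma_0h+\kappa\sum_{n=1}^J\psi_n,\qquad\psi_n(i,a)=r_n\sum_{b,b'}\dot\Pi_n(i;b,b')\,g_n(a,b,b').$$

**Step 3: Splitting the mixed term by scale.** Since $b_J=i$, we have $\eta(i,a)=\sum_{l=1}^JY_l$, where
$$Y_1=\eta(b_1,a),\qquad Y_l=\eta(b_l,a)-\eta(b_{l-1},a)\quad(l\ge2).$$
Each $Y_l$ is a function of $(a,b_{l-1},b_l)$. Thus
$$2\mu[\dot vY_l]=2\mu[\xi_lY_l]\ge-\frac{\kappa r_l}2\mu[\xi_l^2]-\frac2{\kappa r_l}\mu[Y_l^2].$$
The terms in $\xi_l$ cancel those in (9). Comparing each $\eta(b_l,a)$ with $\eta(i,a)$, we obtain
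$$\ddot\Psi_0\ge-\frac C\kappa\,\mathcal E(\eta)-C\gamma\mathcal I, \tag{10}$$
where $\mathcal E$ is the nonnegative quadratic form
$$\mathcal E(\eta)=\frac{\mu[\eta(i,a)^2]}{r_1}+\sum_{l=1}^{J-1}\frac{\mu[(\eta(i,a)-\eta(b_l,a))^2]}{r_l}.$$
This bound no longer involves $\dot v$.

**Step 4: Bounding $\mathcal E(\eta)$.** For $0\le n<l<J$, define
$$Z_{nl}=\frac1{r_l}\sum_{i,j,b}P_l(i,j)P_n(i,b)(\dot d_{ib}-\dot d_{jb})^2.$$
Jensen's inequality gives
$$\sum_{i,j}P_l(i,j)\,\zeta_n(i,j)^2\le r_lZ_{nl}. \tag{11}$$
For any $n$ and any $r\ge16\gamma r_l$, Lemma 12(a) gives
$$\sum_{i,j}P_l(i,j)\,\big(d_{ij}e^{4d_{ij}/r}\tau_n(j)\big)^2\lesssim\gamma^2r_l^2I_n. \tag{12}$$

*The term $\sigma_0h$.* By (8),
$$|(\sigma_0h)(i,a)-(\sigma_0h)(j,a)|\le|\sigma_0(i,a)|(d_{ij}+r_J)+2|\sigma_0(i,a)-\sigma_0(j,a)|.$$
Square and integrate with $j=b_l$. Use Lemma 12(a) on the first summand, and Lemma 12(c) with (11) and (12) on the second. The $l$-th term of $\mathcal E(\sigma_0h)$ is then $\lesssim Z_{0l}+\gamma^2r_lI_0$. Since $1/r_1=32\gamma$ and $\sum_{l\ge1}r_l\le1/(16\gamma)$,
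$$\mathcal E(\sigma_0h)\lesssim\gamma I_0+\sum_lZ_{0l}.$$

*The term $\psi_n$, at coarse scales.* We have $|\psi_n(i,a)|\le r_n(\tau_{n-1}(i)+\tau_n(i))$, and the column sums of $P_l$ are bounded. Consider the first term of $\mathcal E(\psi_n)$ together with all terms having $r_l>r_n/(16\gamma)$. By a geometric series, their total is $\lesssim\gamma r_n(I_{n-1}+I_n)$.

*The term $\psi_n$, at fine scales.* Suppose that $r_l\le r_n/(16\gamma)$, so $n<l<J$. Let $S(i)=\sigma_{n-1}(i,b)+\sigma_n(i,b')$ be the score of $\Pi_n(i)$. Then
$$\dot\Pi_n(i)-\dot\Pi_n(j)=\Pi_n(i)\big(S(i)-S(j)\big)+\big(\Pi_n(i)-\Pi_n(j)\big)S(j).$$
Entrywise, $|\Pi_n(i)-\Pi_n(j)|\le(e^{4d_{ij}/r_n}-1)\Pi_n(j)$. With Lemma 12(c), this gives
$$|\psi_n(i,a)-\psi_n(j,a)|\lesssim\sum_{n'\in\{n-1,n\}}\Big(\zeta_{n'}(i,j)+d_{ij}e^{4d_{ij}/r_n}\tau_{n'}(j)\Big).$$
By (11) and (12), the $l$-th term of $\mathcal E(\psi_n)$ is
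$$\lesssim Z_{n-1,l}+Z_{nl}+\gamma^2r_l(I_{n-1}+I_n).$$
Over these values of $l$, we have $\sum\gamma^2r_l\lesssim\gamma r_n$.

Finally, $\mathcal E(\eta)\le2\mathcal E(\sigma_0h)+2\kappa^2J\sum_n\mathcal E(\psi_n)$, and $\kappa^2J\le1/J$. Put $\omega_0=1$ and $\omega_n=1/J$ for $n\ge1$. Substituting into (10) yields
$$\ddot\Psi_0\ge-\frac{C_1}\kappa(\gamma\mathcal I+\mathcal Z),\qquad\mathcal Z=\sum_{0\le n<l<J}\omega_nZ_{nl}, \tag{13}$$
for an absolute constant $C_1$.

**Step 5: A potential that pays for $\mathcal Z$.** For $0\le n<l<J$, let
$$U_{nl}(d)=r_l\sum_{i,j,b}W\cosh\varphi,\qquad W=P_l(i,j)P_n(i,b),\qquad\varphi=\frac{d_{ib}-d_{jb}}{\gamma r_l}.$$
The triangle inequality gives $|\varphi|\le d_{ij}/(\gamma r_l)$. By Lemma 12(a) and the column bound of Lemma 1, the weights $W\cosh\varphi$ have all three marginals at most $e^3$.

Let $S=\sigma_l(i,j)+\sigma_n(i,b)$ be the score of $W$. Then
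$$\ddot U_{nl}=r_l\sum_{i,j,b}W\Big(\tfrac12e^{\varphi}(S+\dot\varphi)^2+\tfrac12e^{-\varphi}(S-\dot\varphi)^2+\dot S\cosh\varphi\Big).$$
One of $e^{\pm\varphi}$ is at least one, and $(S\pm\dot\varphi)^2\ge\dot\varphi^2/2-S^2$. The bounded marginals and Lemma 12(b) control the term in $\dot S$. They also control $\dot U_{nl}=r_l\sum W(S\cosh\varphi+\dot\varphi\sinh\varphi)$. We get
$$\ddot U_{nl}\ge\frac{Z_{nl}}{4\gamma^2}-C\gamma r_l(I_n+I_l),\qquad|\dot U_{nl}|\lesssim\gamma\|\dot d\|_V.$$

Let $U=\sum_{n<l}\omega_nU_{nl}$. We have $\sum_n\omega_n\le2$ and $\sum_{l>n}r_l\le r_n$. Hence, for an absolute constant $C_2$,
$$\ddot U\ge\frac{\mathcal Z}{4\gamma^2}-C_2\gamma\mathcal I,\qquad|\dot U|\lesssim\gamma^2\|\dot d\|_V. \tag{14}$$

**Step 6: Assembly.** Define
$$\Psi=\Psi_0+\frac{4C_1\gamma^2}\kappa\,U+\frac{4C_1(1+4C_2)\gamma^3}\kappa\sum_{l=0}^{J-1}\Phi_l.$$
By (13), (14) and Lemma 12(d), $\ddot\Psi\ge0$ at every point of the domain and in every direction. So $\Psi$ is convex.

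For property (ii), take $\dot v=0$. The envelope theorem in (7) gives $|\dot Q_l|\le3\mu[|S_l|]$. By (1) and Lemma 12(b), $r_l|\dot Q_l|\lesssim\gamma\|\dot d\|_V$. The same bound holds for the derivative of $\mu[v_{ia}]$, so $|\dot\Psi_0|\lesssim\gamma\|\dot d\|_V$. Each of the other two terms of $\Psi$ contributes $\lesssim(\gamma^4/\kappa)\|\dot d\|_V$. Since $1/\kappa\lesssim\gamma/\epsilon$, we obtain $K\lesssim\gamma^5/\epsilon$. ∎
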